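# Agnostic Learning from Labels Sent Through a Deletion Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies agnostic classification when the learner sees a sequence of $n$ instances, but only a subsequence of their labels, and is not told which labels were deleted. We determine how many instances are needed to reach excess error $\varepsilon$, for every class of finite VC dimension $d\ge2$ and every deleted fraction $q$. If the deleted positions are uniformly random, the sample complexity is $\Theta\big(d(\varepsilon^2+q)/((1-q)^3\varepsilon^4)\big)$. If they are arbitrary but fixed in advance, every VC class remains learnable, but for constant $q$ the sample complexity is $d\exp(\widetilde\Theta(1/\varepsilon^2))$. If they are chosen after seeing the data, the smallest achievable excess error is $\widetilde\Theta(\sqrt q)$. The exponential lower bound rests on a new random monotone path that rarely meets any fixed path. The same path determines the exponent of the minimax threshold in the trail detection problem of Arias-Castro, Candès, Helgason and Zeitouni.

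## I. Introduction

Instances and labels are often recorded as two separate streams whose order is reliable but whose alignment is not. This happens in speech and handwriting recognition [1], in training from incomplete transcripts [2], and in sensing with dropped measurements [3]. In the basic version of the problem, $(x_1,y_1),\dots,(x_n,y_n)$ are i.i.d., with $y_i\in\{\pm1\}$. The learner receives all the instances and the $m$ labels
$$z_j=y_{\pi(j)},\qquad j=1,\dots,m,$$
where $\pi:[m]\to[n]$ is an unknown strictly increasing map, called the *pattern*. The goal is to predict almost as well as the best classifier in a class $\mathcal H$ of VC dimension $d$.

When $\pi$ is known, $m=\Theta(d/\varepsilon^2)$ labels are necessary and sufficient for excess error $\varepsilon$ [4]. The pattern matters because only correctly matched pairs carry signal. Writing $\rho(h)=\mathrm{Cov}(h(x),y)$, we have
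$$\mathrm{Cov}(h(x_i),z_j)=\begin{cases}\rho(h),& i=\pi(j),\\ 0,& i\ne\pi(j).\end{cases}\tag{1}$$
A single unnoticed deletion spoils every later pair. One can minimize the training error over $h$ and $\pi$ jointly. However, when a constant fraction of the labels is deleted, there are exponentially many patterns, and the resulting error bound does not tend to zero with $n$.

<ins>**Main Contributions:**</ins> We ask whether VC classes remain learnable in this setting, and at what cost. No assumption is made on the distribution of $(x,y)$. For a fixed deleted fraction $q\in(0,1)$ and small $\varepsilon$, the answer depends sharply on how the pattern is chosen.

| Pattern | Sample complexity | Result |
|---|---|---|
| Known | $\Theta(d/\varepsilon^2)$ | classical |
| Uniformly random | $\Theta(d/\varepsilon^4)$ | Theorem 1 |
| Arbitrary, fixed in advance | $d\exp(\widetilde\Theta(1/\varepsilon^2))$ | Theorem 2 |
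| Chosen after seeing the data | infinite | Theorem 3 |

The theorems also give the dependence on $q$. In all three models, deletions begin to matter at $q\approx\varepsilon^2$, up to logarithmic factors. The lower bounds hold for every class and for improper learners.

The main new ingredient is Proposition 2. It constructs a random monotone path of length $L$ whose number of meetings with any fixed path has an exponential tail at scale $\log L\,(\log\log L)^2$.

<ins>**Related work:**</ins> The closest model is the unlabeled ordered sampling problem of Haghighatshoar and Caire [3]. They consider linear regression with Gaussian instances and a small deleted fraction. Their error bound has a floor that depends on the noise and on that fraction. Regression under an arbitrary unknown permutation is studied in [5]–[7], and supervised learning with hidden correspondences in [8]. We are not aware of earlier distribution-free sample complexity bounds for deleted labels. Aligning a string with one of its subsequences through block sums is an established technique in trace reconstruction [9]. Block alignments are also used to analyze random codes for the deletion channel [10].

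Several of our tools come from the problem of detecting a path of elevated means in a Gaussian field. For the two-dimensional lattice, Arias-Castro et al. [11] showed that a mean shift much larger than $(\log L)^{-1/2}$ is detectable, and that a shift somewhat smaller than $(\log L)^{-1}$ is not. We use their harmonically weighted statistic and their method of bounding a likelihood ratio through path intersections. Corollary 2 closes the gap between their two exponents.

Their lower bound uses the unpredictable paths introduced by Benjamini, Pemantle and Peres [12], in the form given by Häggström and Mossel [13]. Those paths are analyzed by predicting the future from the past, and Hoffman [14] showed that the predictability bound of [13] is optimal. We keep the multiscale random slopes of [13]. We give the scales very unequal amplitudes, and we analyze all meetings jointly. Our upper bound for fixed patterns combines a local statistic with coarse-graining, a strategy familiar from directed polymers [15].

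## II. Learning with Deleted Labels

<ins>**Problem formulation**</ins>: *Let $\mathcal H$ be a class of $\{\pm1\}$-valued functions with VC dimension $2\le d<\infty$, satisfying the usual measurability conditions. The learner observes $x_1,\dots,x_n$ and $z_1,\dots,z_m$, where $1\le m\le n$. Put $p=m/n$ and $q=1-p$. Deletions are called* random *if $\pi$ is uniform and independent of the data,* oblivious *if $\pi$ is arbitrary but independent of the data, and* adaptive *if $\pi$ may depend on the data.*

Throughout, $0<\varepsilon\le1/10$, and $c,C$ denote positive universal constants that may change between occurrences. We write $\|\cdot\|$ for the operator norm. Let $\mu=\mathbb Ey$, and let $\bar h$ and $\bar z$ be the averages of the $h(x_i)$ and of the $z_j$. The error of $h$ is
$$\mathrm{err}(h)=\tfrac12\big(1-\rho(h)-\mu\,\mathbb Eh(x)\big).\tag{2}$$
The two means in (2) can be estimated without any alignment. The task is therefore to estimate $\rho(h)$ uniformly over $\mathcal H$. We do this by pairing each instance with many labels at once.

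**Definition 1.** For $W\in\mathbb R^{n\times m}$, the *pairing statistic* and the *coverage* of $W$ are
$$T_W(h)=\sum_{i,j}W_{ij}\,(h(x_i)-\bar h)(z_j-\bar z),\qquad \theta_\pi(W)=\sum_jW_{\pi(j),j}.$$

The following proposition is a uniform version of (1). It is proved in Appendix A.

**Proposition 1.** *Fix $W$, $\pi$ and $u\ge1$. With probability at least $1-Ce^{-u}$,*
$$\sup_{h\in\mathcal H}\big|T_W(h)-\rho(h)\theta_\pi(W)\big|\le C\big(\|W\|_F+\sqrt u\,\|W\|\big)\sqrt{d+u}.$$
*The same holds if $\bar h,\bar z$ are replaced by the true means. For a single function $h$, one may take $d=1$.*

Thus an imprecise pairing with entries in $[0,1]$ shrinks the signal but does not reverse or inflate it. Among many pairings, we can simply take the statistic of largest absolute value.

**Corollary 1.** *Suppose that finitely many numbers $T_a$ satisfy $|T_a-\rho\theta_a|\le e_1m$, with $0\le\theta_a\le m$. Suppose also that $|\rho|(m-\theta_{a^*})\le e_2m$ for some $a^*$. If $\hat a$ maximizes $|T_a|$, then $|T_{\hat a}/m-\rho|\le3e_1+e_2$.*

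Indeed, $|\rho|\theta_{\hat a}\ge|T_{a^*}|-e_1m\ge|\rho|\theta_{a^*}-2e_1m$. Hence $|\rho|(m-\theta_{\hat a})\le(2e_1+e_2)m$, and the claim follows.

**Definition 2.** A learner, possibly randomized or improper, is *$\varepsilon$-accurate* for a deletion model if its output $\hat h$ satisfies
$$\Pr\Big[\mathrm{err}(\hat h)\le\inf_{h\in\mathcal H}\mathrm{err}(h)+\varepsilon\Big]\ge\frac9{10}$$
for every distribution of $(x,y)$ and every choice of $\pi$ allowed by the model.

Our first main result determines the sample complexity under random deletions up to a universal constant.

**Theorem 1.** *Let*
$$n^*=\frac{d\,(\varepsilon^2+q)}{p^3\varepsilon^4}.$$
*An $\varepsilon$-accurate learner for random deletions exists if $n\ge Cn^*$, and does not exist if $n\le cn^*$.*

The proof is in Appendix B. For the upper bound, we cut the instances into $d$ blocks. Within a block, the pattern typically stays in a band of width about $\sqrt{mq/d}$. There are only $e^{O(d)}$ ways to place these bands, so searching over them costs no more than searching over $\mathcal H$. For the lower bound, we bound the information in the sample by the overlap of two independent patterns.

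**Remark 1.** *Dependence on the number of labels:* for $p\le1/2$, the learner needs $m=\Theta(d/(p^2\varepsilon^4))$ surviving labels. Losing the positions of the labels therefore costs a factor of order $1/(p\varepsilon)^2$.

Our second main result shows that randomness of the deletions is unnecessary for learnability, but essential for a polynomial rate.

**Theorem 2.** *An $\varepsilon$-accurate learner for oblivious deletions exists if*
$$n\ge d\exp\Big(C\Big(1+\frac q{p\varepsilon^2}\Big)\log^2\frac1{p\varepsilon}\Big).$$
*It does not exist if $q\ge C\varepsilon^2$ and*
$$n\le d\exp\Big(\frac{c\,q/\varepsilon^2}{\log^2(q/\varepsilon^2)}\Big).$$

The proof is in Appendix D. The lower bound uses the next proposition, which is proved in Appendix C.

**Proposition 2.** *Let $J\ge2$ be an integer and let $L=2^J$. There is a random nondecreasing $1$-Lipschitz function $\Omega$ on $[0,L]$, with $\Omega(0)=0$, that has the following property. For every $s\in(0,1]$ and all real $\xi_1,\dots,\xi_L$, the count*
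$$O=\#\{j\in[L]:s\Omega(j)\in[\xi_j,\xi_j+1)\}$$
*satisfies*
$$\mathbb E\binom Ot\le\Big(\frac{CJ\log^2J}{s}\Big)^t\qquad\text{for all integers }t\ge1.$$

The slope of $\Omega$ is a sum of random contributions from about $J$ dyadic scales, whose amplitudes must have bounded sum. Equal amplitudes $1/J$, with the meetings treated one at a time, give $J^2$ in place of $J\log^2J$. We instead make the amplitude at scale $r$ proportional to the largest power of two dividing $r$. Every run of $k$ consecutive scales then contains an amplitude of order at least $k/(J\log J)$. A determinant identity lets a short gap between meetings use the largest amplitude between its own scale and the scale of the surrounding gaps.

### A. The Learning Algorithm

Both upper bounds use the following procedure, with different candidate statistics.

> **Algorithm 1: Learning from a subsequence of the labels**
>
> **1. Candidate statistics.** For each $h\in\mathcal H$, compute a finite family of statistics $T_a(h)$, indexed by coarse alignments.
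>
> **2. Covariance estimation.** Set $\hat\rho(h)=T_{\hat a}(h)/m$, where $\hat a$ maximizes $|T_a(h)|$.
>
> **3. Selection.** Return a maximizer of $\hat\rho(h)+\bar z\,\bar h$.

By (2), the excess error is $O(\varepsilon)$ whenever
$$\sup_h|\hat\rho(h)-\rho(h)|+\sup_h|\bar h-\mathbb Eh(x)|+|\bar z-\mu|=O(\varepsilon).\tag{3}$$
Under the hypothesis of either upper bound, $m\ge Cd/\varepsilon^2$. The last two terms of (3) are then at most $\varepsilon$ with probability $0.99$, by the VC inequality and Hoeffding's inequality. It therefore suffices to bound the first term by $O(\varepsilon)$ and rescale $\varepsilon$ by a constant.

**Remark 2.** *Why oblivious deletions need a different statistic:* a box of $L$ instances and $L$ labels has signal at most $|\rho|L$ and noise of order $L$. Enlarging the boxes does not help. We therefore first screen each pair $(i,j)$, using the data that follow it. The screen removes almost all wrong pairs and keeps most correct ones. Its squared signal-to-noise ratio grows only logarithmically with its range, which accounts for the exponential in Theorem 2.

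### B. Generalizations

(a) **Adaptive deletions**

An adversary who sees the data can enforce an error floor of order $\sqrt q$, up to logarithmic factors. The proof is in Appendix E.

**Theorem 3.** *Let $q>0$. An $\varepsilon$-accurate learner for adaptive deletions exists if $q\log(e/q)\le c\varepsilon^2$ and $n\ge Cd/\varepsilon^2$. If $\varepsilon^2\le cq/\log^2(2/q)$, then none exists, whatever the value of $n$.*

(b) **Detecting a trail in a lattice**

In the problem of [11], the vertices of the planar oriented lattice carry independent Gaussian variables of unit variance. Under the null hypothesis, all means are zero. Under the alternative, the mean is $\vartheta_L>0$ along an unknown path $(j,S_j)_{0\le j\le L}$, with $S_0=0$ and steps $\pm1$. The hypotheses are distinguishable in the minimax sense if $\vartheta_L\sqrt{\log L}\to\infty$ [11]. Proposition 2 gives a converse with the same exponent.

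**Corollary 2.** *If $\vartheta_L\sqrt{\log L}\,\log\log L\to0$, then the minimax sum of the two error probabilities tends to $1$.*

To see this, take $J=\lceil\log_2L\rceil$ and use the prior $S_j=2\lfloor\Omega(j)\rfloor-j$. The second moment of the likelihood ratio under the null is $\mathbb Ee^{\vartheta_L^2(1+O)}$, where $O$ counts the meetings of two independent paths after time zero. Condition on one path and apply Proposition 2 with $s=1$. The second moment is at most
$$e^{\vartheta_L^2}\sum_{t\ge0}\big(C(e^{\vartheta_L^2}-1)J\log^2J\big)^t\longrightarrow1.$$
Hence the total variation distance between the null and the mixture tends to zero.

## III. Discussion and Future Work

We determined the cost of losing the alignment between instances and labels in agnostic classification. Under random and oblivious deletions, the dependence on the VC dimension stays linear. The dependence on $1/\varepsilon$ changes from quadratic to quartic in the first case, and to exponential in the second. Three questions remain.

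a) The exponents in Theorem 2 differ by logarithmic factors and, for small $p$, by a factor $1/p$. The two thresholds in Theorem 3 also differ by logarithmic factors.

b) Our learners are not computationally efficient. It would be useful to know when an empirical risk minimization oracle suffices.

c) Our lower bounds use very noisy labels. The rates in the realizable case, and under margin conditions, are not determined here.

## Appendix A: Proof of Proposition 1

We use two standard results.

- *The Hanson–Wright inequality* [16]. If $b$ has independent centered coordinates bounded by $2$, then with probability at least $1-2e^{-u}$,
$$|b^\top Mb-\mathbb E\,b^\top Mb|\le C(\sqrt u\,\|M\|_F+u\|M\|).$$
- *VC covering numbers* [17, Ch. 8]. For every probability measure and every $0<\zeta<1$, the class $\mathcal H$ has an $L_2$ cover of radius $\zeta$ and size at most $(2/\zeta)^{Cd}$.

Let $a_i=h(x_i)-\mathbb Eh(x)$ and $b_i=y_i-\mu$. Let $\Pi$ be the $m\times n$ selection matrix of $\pi$, and let $P_k$ be the projection of $\mathbb R^k$ orthogonal to the constants. Then $T_W(h)=a^\top Mb$ with $M=P_nWP_m\Pi$. If the true means are used, then $M=W\Pi$.

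In both cases, $\|M\|_F\le\|W\|_F$ and $\|M\|\le\|W\|$. Moreover, $\operatorname{tr}(W\Pi)=\theta_\pi(W)$. The difference $W-P_nWP_m$ is a sum of two matrices of rank at most one and norm at most $\|W\|$. Hence $|\operatorname{tr}M-\theta_\pi(W)|\le2\|W\|$.

Since $y$ is binary, $\mathbb E[h(x)\mid y]-\mathbb Eh(x)=\beta_h(y-\mu)$ for some $|\beta_h|\le1$, and $\rho(h)=\beta_h\mathrm{Var}(y)$. With $v=Mb$,
$$a^\top Mb-\rho(h)\operatorname{tr}M=\beta_h\big(b^\top Mb-\mathbb E\,b^\top Mb\big)+\sum_iv_i\big(h(x_i)-\mathbb E[h(x_i)\mid y_i]\big).$$
The Hanson–Wright inequality bounds the first term. Applied to $M^\top M$, it also gives $\|v\|_2\le C(\|M\|_F+\sqrt u\|M\|)$ with probability at least $1-2e^{-u}$.

Now condition on $y_1,\dots,y_n$. Then $v$ is fixed and the $x_i$ are independent. Apply symmetrization and Dudley's entropy bound, using the empirical measure with weights proportional to $v_i^2$. The expected supremum of the absolute value of the last sum is at most $C\|v\|_2\sqrt d$. Changing $x_i$ changes this supremum by at most $2|v_i|$. By the bounded differences inequality, the supremum is at most $C\|v\|_2\sqrt{d+u}$ with probability at least $1-e^{-u}$. Combining the bounds proves the proposition. ∎

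## Appendix B: Proof of Theorem 1

We first compare a uniform pattern with independent deletions.

**Lemma 1.** *On any set of $\ell\le2n/3$ positions, the retention indicators of a uniform pattern have density at most $C$ with respect to i.i.d. Bernoulli$(p)$ variables.*

*Proof.* At a configuration with $k$ ones, the density is
$$\frac{\Pr[\mathrm{Bin}(n-\ell,p)=m-k]}{\Pr[\mathrm{Bin}(n,p)=m]}.$$
The largest atom of $\mathrm{Bin}(r,p)$ is within universal constant factors of $(1+rpq)^{-1/2}$. The denominator is the largest atom of $\mathrm{Bin}(n,p)$, and $n-\ell\ge n/3$. ∎

<ins>**Upper bound.**</ins> Let $w=\lfloor c_1\varepsilon^2p^2n/d\rfloor$, where $c_1\le1$ is a small constant. The constant in $n\ge Cn^*$ is chosen after $c_1$, so that $w\ge1$. Partition $[n]$ into $d$ blocks $(i_{b-1},i_b]$ whose lengths $\ell_b$ differ by at most one.

A *coarse alignment* consists of positive integers $k_1,\dots,k_d$ and multiples $0=t_0\le\dots\le t_d\le m$ of $w$ such that
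$$\sum_bk_b\le3d,\qquad |t_b-t_{b-1}-p\ell_b|\le k_bw\quad\text{for all }b.$$
There are at most $2^{3d}$ choices of $(k_b)$. For each, there are at most $\prod_b(2k_b+1)\le3^{3d}$ choices of $(t_b)$.

The matrix $W$ of a coarse alignment has $W_{ij}=1$ if, for some $b$ with $k_b\le1/\varepsilon$,
$$i\in(i_{b-1},i_b],\qquad j\in(t_{b-1},t_b],\qquad|j-t_{b-1}-p(i-i_{b-1})|\le k_bw.$$
All other entries are zero, so $0\le\theta_\pi(W)\le m$. The statistics $T_W$ are the candidates in Algorithm 1.

*Noise.* Different blocks of $W$ use disjoint rows and disjoint columns. In block $b$, row sums are at most $3k_bw$ and column sums are at most $3k_bw/p$. Therefore
$$\|W\|_F^2\le18nw,\qquad\|W\|^2\le\frac{9w^2}{p\varepsilon^2}\le\frac{9nw}d.$$
Condition on $\pi$, apply Proposition 1 with $u=Cd$, and take a union bound. With probability $0.99$, for all $h$ and all coarse alignments,
$$|T_W(h)-\rho(h)\theta_\pi(W)|\le C\sqrt{nwd}\le\varepsilon m,$$
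provided that $c_1$ is small enough.

*Coverage.* Let $R(i)$ count the retained positions in $[i]$, and let
$$D_b=\max_{i\in(i_{b-1},i_b]}|R(i)-R(i_{b-1})-p(i-i_{b-1})|.$$
Lemma 1 and Doob's inequality give $\mathbb E\sum_bD_b^2\le Cmq$. On the other hand, $dw^2\ge(c_1^2/4)(\varepsilon^4p^3n/d)\,m$. By Markov's inequality and $n\ge Cn^*$, with probability $0.99$ we have $\sum_bD_b^2\le dw^2$, and hence $\sum_bD_b\le dw$.

On this event, $t_b=w\lfloor R(i_b)/w\rfloor$ and $k_b=\lceil D_b/w\rceil+1$ form a coarse alignment. In each block with $k_b\le1/\varepsilon$, its matrix contains every true pair $(\pi(j),j)$, except for fewer than $w$ pairs with $j>t_b$.

A block with $k_b>1/\varepsilon$ has $D_b\ge w/(2\varepsilon)$, so there are at most $4\varepsilon^2d$ such blocks. Each holds at most $2m/d+D_b$ labels. Consequently,
$$m-\theta_\pi(W)\le2dw+8\varepsilon^2m\le\varepsilon m.$$
Corollary 1 gives $\sup_h|\hat\rho(h)-\rho(h)|\le4\varepsilon$, which proves the upper bound.

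<ins>**Lower bound.**</ins> The next lemma is used in all three lower bounds. Put $\delta=5\varepsilon$.

**Lemma 2.** *Let $\pi$ be drawn from any law, independently of the data. Let $\pi'$ be an independent copy, and let $O=\#\{j:\pi(j)=\pi'(j)\}$. If*
$$\mathcal K:=\log\mathbb E(1+\delta^2)^O\le\lfloor d/2\rfloor/100,$$
*then no learner is $\varepsilon$-accurate against this law of $\pi$.*

*Proof.* Let $k=\lfloor d/2\rfloor$, and let $x$ be uniform on $2k$ shattered points $\xi_1^\pm,\dots,\xi_k^\pm$. For $\sigma\in\{\pm1\}^k$, put $f_\sigma(\xi_l^\pm)=\pm\sigma_l$ and $\mathbb E[y\mid x]=\delta f_\sigma(x)$. Let $P_\sigma$ be the law of the observations. Let $P_0$ be their law when the labels are independent fair signs.

Given $\pi$, the density with respect to $P_0$ is $\prod_j(1+\delta z_jf_\sigma(x_{\pi(j)}))$. The inner product of the densities for $\pi$ and $\pi'$ is
$$\sum_{S\subseteq[m]}\delta^{2|S|}\,\mathbb E\prod_{j\in S}f_\sigma(x_{\pi(j)})f_\sigma(x_{\pi'(j)}).$$
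The $f_\sigma(x_i)$ are independent fair signs. The expectation is therefore $1$ if $\pi(S)=\pi'(S)$, and $0$ otherwise. Since both maps are increasing, $\pi(S)=\pi'(S)$ means that they agree on $S$. The sum equals $(1+\delta^2)^O$, and so
$$\mathrm{KL}(P_\sigma\|P_0)\le\log\big(1+\chi^2(P_\sigma\|P_0)\big)=\mathcal K.\tag{4}$$

Draw $\sigma$ uniformly, and let $I_l$ be the mutual information between $\sigma_l$ and the observations. By (4) and the independence of the coordinates, $\sum_lI_l\le\mathcal K$. By Pinsker's inequality, any guess of $\sigma_l$ is wrong with probability at least $1/2-\sqrt{I_l/2}$.

Let $F$ be the fraction of the $2k$ points at which $\hat h\ne f_\sigma$. It follows that $\mathbb EF\ge1/2-\sqrt{\mathcal K/(2k)}\ge0.42$, and hence $\Pr[F>1/5]>1/4$. The excess error is $\delta F=5\varepsilon F$. ∎

Now let $\pi$ be uniform and let $n\le cn^*$. If $q\le\varepsilon^2$, then $p\ge0.99$ and $\mathcal K\le\delta^2n\le Ccd$. Lemma 2 applies for small $c$.

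Suppose that $q>\varepsilon^2$, and put $N=\varepsilon^4p^3n/q\le2cd$. Write $O=O_1+O_2$, according to whether the common position is at most $\lceil n/2\rceil$. The count $O_1$ is determined by the retention indicators in the first half. Counting labels from the end shows that $O_2$ is determined in the same way by the second half. With $\chi=(1+\delta^2)^2-1\le75\varepsilon^2$,
$$(1+\delta^2)^O-1\le\tfrac12\sum_{a=1,2}\big((1+\chi)^{O_a}-1\big).$$
The terms on the right are nonnegative. By Lemma 1, we may bound their expectations under independent deletions, at the cost of a constant factor.

Under independent deletions, the common positions form a renewal process. The probability of a renewal at $i$ is
$$u_i=p^2\Pr[R(i-1)=R'(i-1)]\le\frac{Cp^2}{\sqrt{1+(i-1)pq}}\le C\sqrt{\frac{p^3}{qi}},$$
where $R'$ is an independent copy of $R$. Expand $(1+\chi)^{O_a}$ over sets of renewal times. For any $\lambda>0$,
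$$\mathbb E(1+\chi)^{O_a}-1\le e^{\lambda n}\sum_{t\ge1}\Big(\chi\sum_{i\ge1}u_ie^{-\lambda i}\Big)^t\le e^{\lambda n}\sum_{t\ge1}\Big(C_2\sqrt{\frac N{\lambda n}}\Big)^t,$$
for a universal constant $C_2$. Taking $\lambda n=\max(1,4C_2^2N)$ bounds this by $C\sqrt Ne^{CN}$. Thus $\mathcal K\le C(\sqrt N+N)$, and Lemma 2 applies for small $c$. ∎

## Appendix C: Proof of Proposition 2

<ins>**Construction.**</ins> Let $M=J+1$. For $r\in[M]$, the *level-$r$ intervals* are
$$[a2^{r-3},\,a2^{r-3}+2^{r-2}),\qquad a\in\mathbb Z.$$
Every point lies in two of them, and every half-open interval of length at most $2^{r-3}$ is contained in one of them. Let $\nu(r)$ be the largest power of two dividing $r$, and put
$$f=\frac1{2M(1+\log_2M)}.$$
Attach an independent uniform variable $U_I\in[0,1]$ to each interval $I$ of each level. Define
$$\omega(x)=f\sum_{r=1}^M\nu(r)\sum_{I\text{ of level }r}U_I\mathbf 1_I(x),\qquad\Omega(x)=\int_0^x\omega .$$
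Since $\sum_{r\le M}\nu(r)\le M(1+\log_2M)$, we have $0\le\omega\le1$.

Fix integers $0=j_0<j_1<\dots<j_t\le L$. We bound the probability that all of $j_1,\dots,j_t$ are counted by $O$. For $v\in[t]$, let $G_v=[j_{v-1},j_v)$ be the $v$th *gap*, and let $\ell_v$ be its length. Its *scale* $\kappa_v\in[M]$ is defined by $2^{\kappa_v-1}\le\ell_v<2^{\kappa_v}$. The event forces each of the $t$ numbers $s\int_{G_v}\omega$ into a fixed interval of length $2$.

<ins>**A tree on the gaps.**</ins> Take the leftmost gap of largest scale as the root. Build its two subtrees recursively from the gaps to its left and to its right. The gaps in the subtree of $v$ form an interval $H_v$, whose length we denote by $D_v$. At most two gaps are adjacent to $H_v$. They are ancestors of $v$, so their scales are at least the scale of the parent of $v$. Define
$$k_v=\kappa_{\mathrm{parent}(v)}-\kappa_v\ge0,\qquad g_v=\lceil\log_2(D_v/2^{\kappa_v})\rceil+4\ge3,$$
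where the parent scale of the root is taken to be $M$. We assign to each $v$ an interval $I_v$ of some level $r_v$.

- If $k_v<g_v$, call $v$ *crowded*. Take $r_v=\kappa_v$, and choose a level-$r_v$ interval $I_v\subseteq G_v$. Its length is at least $\ell_v/4$.
- If $k_v\ge g_v$, call $v$ *isolated*. Among the $k_v-g_v+1$ consecutive levels from $\kappa_v+g_v-1$ to $\kappa_v+k_v-1$, choose $r_v$ with $\nu(r_v)\ge(k_v-g_v+1)/2$. Since $2^{r_v-3}\ge D_v$, we can choose a level-$r_v$ interval $I_v\supseteq H_v$. Its length is at most $2^{\kappa_{\mathrm{parent}(v)}-3}$, which is at most a quarter of the length of any gap adjacent to $H_v$.

Note that $(k-g+1)(g+1)\ge k+1$ for $k\ge g$. In both cases, we obtain
$$\nu(r_v)\ge\frac{k_v+1}{2(g_v+1)}\quad\text{if }k_v\ge1,\qquad\nu(r_v)\ge k_v+1\quad\text{if }k_v=0.\tag{5}$$

The factors $g_v+1$ cost only a constant per gap. Fix a gap $u$, and consider those $v$ with $k_v\ge1$ whose subtree contains $u$. They have distinct scales, all at least $\kappa_u$. Hence
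$$\sum_{v:k_v\ge1}\frac{D_v}{2^{\kappa_v}}\le\sum_u\ell_u\sum_{\kappa\ge\kappa_u}2^{-\kappa}\le2t.$$
Since $g_v\le5+D_v/2^{\kappa_v}$, this gives $\prod_{v:k_v\ge1}(g_v+1)\le e^{7t}$. By (5),
$$\prod_v\nu(r_v)\ge(2e^7)^{-t}\prod_v(k_v+1).\tag{6}$$

<ins>**The determinant.**</ins> Define the $t\times t$ matrix $A_{uv}=|G_u\cap I_v|$. We claim that
$$\det A\ge\prod_v(\ell_v/4).\tag{7}$$
The column of a crowded $v$ has only one nonzero entry. This entry is on the diagonal and is at least $\ell_v/4$. Expanding along these columns leaves the submatrix indexed by the isolated gaps.

For an isolated $v$, let $\mathcal C(v)$ be the set of its isolated proper descendants that have no isolated ancestor strictly below $v$. Replace column $v$ by the original column $v$ minus the sum of the original columns in $\mathcal C(v)$. This is a unitriangular change of columns, so it preserves the determinant.

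Recall that the interval $I_u$ of an isolated $u$ meets only the gaps in its subtree and the ancestors adjacent to $H_u$. The new column $v$ therefore has the following entries in the isolated rows $w$.

1. If $w$ is a proper descendant of $v$, it lies in the subtree of exactly one $u\in\mathcal C(v)$. It is not an ancestor of any other member of $\mathcal C(v)$. The entry is $\ell_w-\ell_w=0$.
2. If $w=v$, at most two of the disjoint intervals $H_u$, for $u\in\mathcal C(v)$, are adjacent to $G_v$. The entry is at least $\ell_v-2(\ell_v/4)=\ell_v/2$.
3. If $w$ is outside the subtree of $v$ and is not an ancestor of $v$, the entry is $0$.

The new matrix is triangular in any order that lists ancestors before descendants. This proves (7). In particular, the intervals $I_v$ are distinct.

<ins>**Summation.**</ins> Condition on all the uniform variables other than $U_{I_1},\dots,U_{I_t}$. The vector $(s\int_{G_v}\omega)_v$ is then an affine image of a uniform point of $[0,1]^t$. The determinant of this map is $(sf)^t\det A\prod_v\nu(r_v)$. By (6) and (7), the probability of our event is at most
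$$\Big(\frac{16e^7}{sf}\Big)^t\prod_v\frac1{\ell_v(k_v+1)}.$$
Summing over $\ell_1,\dots,\ell_t$ bounds $\mathbb E\binom Ot$.

The tree and the $k_v$ depend only on the scales. For fixed scales, the sum of $\prod_v1/\ell_v$ is at most $1$. Conversely, the scales are determined by the $k_v\in\{0,\dots,M-1\}$ and the shape of the binary tree, and there are at most $4^t$ shapes. Therefore
$$\mathbb E\binom Ot\le\Big(\frac{64e^7(1+\log M)}{sf}\Big)^t\le\Big(\frac{CJ\log^2J}s\Big)^t.\qquad∎$$

## Appendix D: Proof of Theorem 2

<ins>**Lower bound.**</ins> Let $0<s\le q$ and $L=2^J$. Take independent copies $\Omega_0,\Omega_1,\dots$ of the function in Proposition 2. For $j=bL+j'\le m$ with $1\le j'\le L$, set
$$\pi(j)=j+\lfloor sbL+s\Omega_b(j')\rfloor.\tag{8}$$
This map is strictly increasing, and $\pi(m)\le(1+s)m\le n$.

Given $\pi'$, the overlaps in the different blocks are independent, and each satisfies Proposition 2. Suppose that
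$$C\delta^2J\log^2J/s\le1/400,\tag{9}$$
where $C$ is the constant of that proposition. Expanding $(1+\delta^2)^O$ in each block gives
$$\mathcal K\le\lceil m/L\rceil/200.\tag{10}$$
By Lemma 2, no learner is $\varepsilon$-accurate if $n\le dL/2$. When $s=q\ge C\varepsilon^2$, condition (9) holds for some $J\ge2$ with $J\ge c(q/\varepsilon^2)/\log^2(q/\varepsilon^2)$. This proves the lower bound.

<ins>**Upper bound.**</ins> Fix $\pi$. We use the parameters
$$\gamma=p\varepsilon,\qquad Q=q/p+\varepsilon^2,\qquad\eta=c_2\gamma^6,\qquad K=C\log(1/\eta),\qquad k_0=\lceil\varepsilon^{-2}\rceil,$$
where $c_2$ is a small constant. Let $R$ be the least integer such that
$$S:=\sum_{k=k_0}^R\frac1k\ge\frac{72C_0^2K^2Q}{\varepsilon^2},$$
where $C_0\ge1$ is the universal constant in (11) below. We consider the slopes $s\in\{Q,2Q,\dots,\lceil1/\varepsilon\rceil Q\}$, the largest of which is $s_{\max}$. Put
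$$\Lambda=\lceil(1+s_{\max})R\rceil,\qquad L=\lceil\Lambda^6/\eta\rceil.$$
Then $\log L\le C(Q/\varepsilon^2)\log^2(1/\gamma)$. The hypothesis of the theorem therefore lets us assume that $n\ge dL^{C_3}$, for any prescribed constant $C_3$.

In Steps 1–5, we fix $h$ and use the true means. Write $\rho=\rho(h)$, $a_i=h(x_i)-\mathbb Eh(x)$ and $b_j=z_j-\mu$. These variables are set to zero outside their index ranges. Step 6 passes to empirical means and to all $h$.

*Step 1: The screen.* For a slope $s$, define
$$Y_{ij}=\sum_{k=k_0}^R\frac{b_{j+k}}k\sum_{k\le l\le(1+s)k}a_{i+l}.$$
The squared coefficients sum to at most $\sum_k(sk+1)/k^2\le2sS$. Let $V_{ij}$ be the total weight of the true pairs in this sum. Proposition 1, for a single function and with $u=K$, gives
$$\Pr[|Y_{ij}-\rho V_{ij}|>\tau]\le\eta,\qquad\tau:=C_0K\sqrt{sS}\ge\varepsilon.\tag{11}$$
Let $g_{ij}=\psi(|Y_{ij}|/\tau)$, where $\psi$ is $0$ on $[0,1]$, is $1$ on $[2,\infty)$, and is linear in between. Put $X_{ij}=g_{ij}a_ib_j$.

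The screen $g_{ij}$ involves only samples with index greater than $\min(i,\pi(j))$. Integrating out the sample with that index gives
$$\mathbb EX_{ij}=\begin{cases}\rho\,\mathbb Eg_{ij},&i=\pi(j),\\0,&i\ne\pi(j).\end{cases}\tag{12}$$

*Step 2: The candidate statistics.* Cut the instances and the labels into consecutive blocks of length $L$, with the last blocks possibly shorter. Each sequence has at most $B=\lceil n/L\rceil\le2n/L$ blocks. For an instance block $\alpha$ and a label block $\beta$, the *box* $(\alpha,\beta)$ has the statistic
$$Z_{\alpha\beta}=\sum_{i\in\alpha,\,j\in\beta}X_{ij}.$$
Let $\bar Z_{\alpha\beta}$ be its truncation to $[-L,L]$.

A set $\Gamma$ of boxes is *admissible* if it is a chain in the coordinatewise order and uses each instance block and each label block at most $1/\gamma$ times. Such a set has at most $2B$ boxes. The candidates are
$$T_{s,\Gamma}=\sum_{(\alpha,\beta)\in\Gamma}\bar Z_{\alpha\beta},$$
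over all slopes $s$ and admissible sets $\Gamma$. By (12), $|\mathbb EZ_{\alpha\beta}|\le L$, and
$$\sum_{(\alpha,\beta)\in\Gamma}\mathbb EZ_{\alpha\beta}=\rho\,\theta_{s,\Gamma},\qquad0\le\theta_{s,\Gamma}\le m.$$
Here $\theta_{s,\Gamma}$ is the sum of $\mathbb Eg_{ij}$ over the true pairs in the boxes of $\Gamma$.

*Step 3: The variance of a box.* The variable $X_{ij}$ depends only on the samples in the two *windows*
$$\{i,\dots,i+\Lambda\}\cap[n]\qquad\text{and}\qquad\pi(\{j,\dots,j+\Lambda\}\cap[m]).$$
Call $(i,j)$ *far* if these windows are disjoint, and *near* otherwise. A far pair has $V_{ij}=0$, so $\mathbb Eg_{ij}\le\eta$ by (11).

Suppose that $\mathrm{Cov}(X_{ij},X_{i'j'})\ne0$, and consider the intersection graph of the four windows. If both pairs are near, the graph is connected, since otherwise the two variables are independent.

Suppose that $(i,j)$ is far. Then each of $i$ and $\pi(j)$ must lie in a window of $(i',j')$. Otherwise the corresponding sample enters $X_{ij}X_{i'j'}$ only through one centered factor, and the covariance vanishes. If $(i',j')$ is near, the graph is again connected. If $(i',j')$ is also far, the same condition holds with the two pairs exchanged. The graph is then either connected or a perfect matching. In a perfect matching, matched windows contain each other's minima, so $\{i,\pi(j)\}=\{i',\pi(j')\}$.

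Each window meets at most $2(\Lambda+1)^2$ windows. A box therefore has at most $CL\Lambda^6$ connected quadruples, and each contributes $O(1)$ to the variance. It has at most $2L^2$ matched quadruples, and each contributes at most $16\eta$. Hence
$$\mathrm{Var}(Z_{\alpha\beta})\le C(L\Lambda^6+\eta L^2)\le C\eta L^2.$$
Call a box *bad* if $|Z_{\alpha\beta}-\mathbb EZ_{\alpha\beta}|>\gamma L$. By Chebyshev's inequality, this has probability at most $C\eta/\gamma^2$.

*Step 4: Few bad boxes on every admissible set.* Suppose that an admissible set contains at least $\gamma B$ bad boxes. A greedy choice yields $k'\ge\gamma^2B/2$ of them with distinct instance blocks and distinct label blocks.

Since $\Lambda\le L$, the box $(\alpha,\beta)$ depends only on the samples in instance blocks $\alpha,\alpha+1$ and label blocks $\beta,\beta+1$. Join two chosen boxes if these sample sets intersect. Consecutive instance blocks account for at most $k'$ edges, and so do consecutive label blocks. The labels of two consecutive instance blocks meet at most three label blocks, which accounts for at most $4k'$ further edges. The average degree is thus at most $12$.

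By Turán's theorem, at least $k=\lceil\gamma^2B/26\rceil$ of the chosen boxes have pairwise disjoint sample sets. For a fixed collection of this kind, the events that its boxes are bad are independent. The collection is a chain, so it is determined by its set of instance blocks and its set of label blocks. The probability that some such collection is entirely bad is at most
$$\binom Bk^2\Big(\frac{C\eta}{\gamma^2}\Big)^k\le\Big(\frac{C\eta}{\gamma^6}\Big)^k\le e^{-k},$$
for small enough $c_2$. Thus, for each slope, with probability at least $1-e^{-\gamma^2n/(26L)}$, every admissible $\Gamma$ satisfies
$$|T_{s,\Gamma}-\rho\theta_{s,\Gamma}|\le2B\cdot\gamma L+\gamma B\cdot2L\le8\varepsilon m.\tag{13}$$

*Step 5: Some candidate has enough coverage.* We claim that
$$|\rho|(m-\theta_{s,\Gamma})\le8\varepsilon m\tag{14}$$
for some $s$ and $\Gamma$. This is trivial if $|\rho|<\varepsilon$. Otherwise take $s=Q\lceil|\rho|/\varepsilon\rceil$. The choice of $S$ then gives $|\rho|S/2\ge3\tau$.

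For each $k\le R$,
$$\sum_{j\le m-R}\big(\pi(j+k)-\pi(j)-k\big)\le kqn.$$
So at most $qn/s$ of these indices $j$ have $\pi(j+k)-\pi(j)>(1+s)k$. Average over $k$ with weights $1/k$ and apply Markov's inequality. All but $R+2qn/s$ of the true pairs have $V_{\pi(j),j}\ge S/2$. For these pairs, $\mathbb Eg_{\pi(j),j}\ge1-\eta$ by (11).

The boxes containing true pairs form a chain that uses each instance block at most twice. Discard the label blocks that it uses more than $1/\gamma$ times. This loses at most $2\gamma BL\le4\varepsilon m$ labels and leaves an admissible set $\Gamma$. Therefore
$$m-\theta_{s,\Gamma}\le\eta m+4\varepsilon m+R+2qn/s.$$
Since $\eta\le\varepsilon$, $R\le\varepsilon m$ and $qn/s\le\varepsilon m/|\rho|$, inequality (14) follows.

*Step 6: Empirical means and uniformity in $h$.* The learner computes the statistics of Step 2 with $\bar h$ and $\bar z$ in place of the true means. Call them $\hat T_{s,\Gamma}(h)$.

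Let $\zeta=L^{-3}$. For the analysis only, fix a subset of $\mathcal H$ of size at most $(2/\zeta)^{Cd}$ that contains, for every $h$, some $h'$ with $\Pr[h(x)\ne h'(x)]\le\zeta$. Since $n\ge dL^{C_3}$, the following hold together with probability $0.98$.

- Inequality (13) holds for every member of this subset and every slope.
- We have $|\bar z-\mu|\le\zeta$.
- For every $h$, we have $|\bar h-\mathbb Eh'(x)|\le3\zeta$, and $h$ and $h'$ differ on at most $2\zeta n$ instances.

The first statement follows from a union bound, and the others from Hoeffding's inequality and the VC inequality.

We compare $\hat T_{s,\Gamma}(h)$ with $T_{s,\Gamma}(h')$. If $h$ and $h'$ agree on instance blocks $\alpha$ and $\alpha+1$, then every $a_i$ and $b_j$ used by the box $(\alpha,\beta)$ changes by at most $3\zeta$. Since $\psi$ is $1$-Lipschitz and $\tau\ge\varepsilon$, the statistic of that box changes by at most $CL^2\Lambda^2\zeta/\varepsilon\le C\gamma L$. At most $4\zeta n/\gamma$ boxes of $\Gamma$ are not of this kind, and each of them changes by at most $2L$. In total,
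$$|\hat T_{s,\Gamma}(h)-T_{s,\Gamma}(h')|\le C\gamma n=C\varepsilon m.$$
By (13), (14) and Corollary 1, $|\hat\rho(h)-\rho(h')|\le C\varepsilon$. Finally, $|\rho(h)-\rho(h')|\le4\zeta\le\varepsilon$. This establishes (3) and completes the proof. ∎

## Appendix E: Proof of Theorem 3

<ins>**Upper bound.**</ins> Use Algorithm 1 with one candidate for each pattern $\pi'$, namely $W_{ij}=\mathbf 1\{i=\pi'(j)\}$. These matrices satisfy $\|W\|_F\le\sqrt n$ and $\|W\|=1$, and the true pattern has coverage $m$.

Apply Proposition 1 to all pairs $(\pi,\pi')$, with $u=2qn\log(e/q)+C\le n$. There are $\binom nm^2\le e^{2qn\log(e/q)}$ such pairs. With probability $0.99$, all the deviations are at most $C\sqrt{n(d+u)}\le\varepsilon m$. Because this event covers every $\pi$, it covers a pattern chosen after seeing the data. Also, $\bar z$ differs from the average of all $n$ labels by at most $2q$. Corollary 1 now gives (3).

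<ins>**Lower bound.**</ins> Let $s=q/2$, $J=\lceil2\log_2(2/q)\rceil$ and $L=2^J\ge4/q^2$. The hypothesis on $\varepsilon$ implies (9). If $n<L$, then (10) and Lemma 2 already rule out an $\varepsilon$-accurate learner. Assume from now on that $n\ge L$.

Use the construction of Lemma 2 on two shattered points, so that $\sigma\in\{\pm1\}$. The adversary first keeps $m_1=m+\lfloor qn/2\rfloor$ labels according to (8). This is possible because $(1+s)m_1\le n$. Let $z^\sigma$ be the resulting label sequence. By (4) and (10), the divergence between the law of $(x_1,\dots,x_n,z^\sigma)$ and the corresponding null law $P_0$ is at most $n/(100L)$.

Marton's inequality [18] states that a law $P'$ and a product law $P$ on $\{\pm1\}^{m_1}$ have a coupling whose expected Hamming distance is at most $\sqrt{m_1\mathrm{KL}(P'\|P)/2}$. Apply it conditionally on the instances, for each $\sigma$, with $P$ uniform. Join the two couplings along the uniform sequence. By Jensen's inequality, we obtain a coupling of $z^+$ and $z^-$, with the same instances, such that
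$$\mathbb E\,d_{\mathrm H}(z^+,z^-)\le\frac n{\sqrt{50L}}\le\frac{qn}{14}.$$

Under either value of $\sigma$, the adversary draws the other sequence from its conditional law in this coupling. With probability at least $6/7$, the two sequences differ in at most $\lfloor qn/2\rfloor$ places. In that case, the adversary deletes those places. In all cases, it then deletes labels from the end until $m$ remain.

The two resulting laws of the observations are within total variation distance $1/7$. The excess errors of any classifier under the two distributions sum to $5\varepsilon$, so they cannot both be at most $\varepsilon$. Every learner therefore fails with probability at least $3/7$ under one of the two distributions. ∎
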